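# The Attract-Repel Decomposition Is Within a Logarithm of Optimal for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The attract-repel (AR) decomposition embeds an undirected network by choosing the self-edges that minimize the nuclear norm and keeping the leading eigenvectors. Standard guarantees for nuclear norm minimization need incoherence or randomness. We show that this program needs neither. For every weighted network $M$ and every $r$, the leading $O(r\varepsilon^{-2}\log(2/\eta))$ dimensions have error at most $1+\varepsilon$ times that of the best $r$ dimensional attract-repel embedding, plus $\eta\|M\|_F$. The logarithm is necessary for some networks with signed weights. The dot product version of the program can need $\Omega(\eta^{-2})$ dimensions even when $r=1$. We also study gradient descent on the embeddings with weight decay. If the decay is halved in stages and stays at least three times the spectral norm of the noise, a logarithmic factor of extra dimensions suffices to reach a global optimum. With fixed decay, bad local minima can exist at exponentially larger dimension.

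## 1 Introduction

A network embedding replaces a large table of edge weights with a short vector for each node. Peysakhovich and Bottou (2021) proposed giving each node an attract vector and a repel vector, so that the weights are modeled by $AA^\top-RR^\top$. Self-edges carry no information, so the diagonal of the weight matrix is free. They fill it in by minimizing the nuclear norm and then truncate the eigendecomposition.

Their goal was a succinct representation, and the nuclear norm is only a proxy for dimension. This leaves open whether their embedding is anywhere near the shortest one. The usual theory does not say. It assumes incoherence, meaning that no latent dimension is concentrated on a few nodes, and a single hub or small community can violate this. They also asked whether the decomposition can be computed by gradient descent or another scalable method.

We answer the first question with no assumption on the network. One diagonal, chosen without knowing the target dimension, competes with the best embedding of every dimension. It pays a factor in dimension that is logarithmic in the additive accuracy (Theorems 1 and 2). We construct networks with signed weights on which this factor is needed (Theorem 3). The same program without repel vectors can be exponentially worse, even on a network that has an exact one dimensional dot product embedding (Proposition 4).

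For the second question we add weight decay. Above the noise level, the penalized problem has low rank solutions (Theorem 5), and local search at slightly larger dimension finds them if the decay is lowered in stages (Theorem 6). Without the stages there are bad local minima (Proposition 7). Finally, a standard thresholding iteration achieves a comparable error bound in a number of steps that depends only on the accuracy (Theorem 8).

## 2 Related Work

Nuclear norm minimization recovers a low rank matrix under a restricted isometry condition (Recht et al., 2010). That condition fails here, because a matrix with one nonzero diagonal entry is invisible. Results for entrywise observations assume incoherence instead (Candès and Recht, 2009; Chandrasekaran et al., 2011), including the recent optimal sampling bounds (Hariri, 2026; Yan et al., 2026). So do guarantees for diagonal imputation (Zhang et al., 2022) and for the absence of bad local minima (Ge et al., 2016).

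The dot product version of the program is minimum trace factor analysis. Saunderson et al. (2012) characterize when it recovers a low rank matrix, and show that one dominant coordinate makes it fail. Proposition 4 quantifies that failure. The threshold for random subspaces is the ellipsoid fitting problem, which was recently settled (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026).

The closest published result for arbitrary inputs is due to Musco et al. (2021). They show that setting the diagonal to zero and keeping $O(r/\eta^2)$ dimensions matches the best rank $r$ fit up to additive error $\eta\|M\|_F$. They also obtain relative error at rank $r$, in time exponential in $r$. We show that the nuclear norm diagonal makes the dependence on $\eta$ logarithmic. Finding the exact minimum dimension is NP-hard in the dot product case (Tunçel et al., 2022).

We borrow several ideas.

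- Lemma 2 is a finite dimensional relative of Anderson's (1967) orthogonality catastrophe and of bounds on low rank updates of matrix functions (Beckermann et al., 2021).
- The proof of Theorem 2 localizes the null space argument of Oymak et al. (2011).
- The optimality of rank deficient second order critical points goes back to Burer and Monteiro (2003) and Journée et al. (2010).
- Lowering a penalty in stages is standard (Mazumder et al., 2010). It has been analyzed under restricted eigenvalue assumptions (Xiao and Zhang, 2013).

## 3 The AR Decomposition of Arbitrary Networks

A network is a nonzero real symmetric $n\times n$ matrix $M$ with zero diagonal. A *completion* of $M$ is a matrix $M+D$ with $D$ diagonal. We write $\operatorname{off}(Y)$ for $Y$ with its diagonal set to zero. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, padded with zeros, and $\|Y\|=\sigma_1(Y)$. For symmetric $Y$, the truncation $[Y]_k$ keeps the $k$ eigenvalues of largest absolute value, with ties broken arbitrarily. The letter $C$ denotes absolute constants, which we have not optimized.

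Embeddings $AA^\top-RR^\top$ with $r$ dimensions in total give exactly the symmetric matrices of rank at most $r$. We define
$$\operatorname{err}(B)=\|\operatorname{off}(M-B)\|_F,\qquad e_r=\inf\{\operatorname{err}(L): L=L^\top,\ \operatorname{rank}L\le r\}.$$

**Definition 1.** An *AR completion* $\hat M$ is a completion of minimum nuclear norm $\|\cdot\|_*$. The $k$ dimensional AR decomposition is $[\hat M]_k$, split into its positive and negative parts.

The minimizer need not be unique, and our results apply to all minimizers. Put $\ell(t)=2+\ln\max(1,t)$.

**Theorem 1.** *Let $\hat M$ be an AR completion of any network, and let $1\le r\le k$.*

*(a) If $\sigma_k(\hat M)>0$ and*
$$\rho:=\sqrt{\frac{32r}{k}\,\ell\!\left(\frac{\sigma_r(\hat M)}{\sigma_k(\hat M)}\right)}<1,$$
*then $\operatorname{err}([\hat M]_k)\le e_r/(1-\rho)$.*

*(b) If $\varepsilon,\eta\in(0,1]$ and $k\ge Cr\varepsilon^{-2}\ln(2/\eta)$, then*
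$$\operatorname{err}([\hat M]_k)\le(1+\varepsilon)\,e_r+\eta\|M\|_F .$$

The hypothesis of part (a) can be read off the computed spectrum. For example, if the spectrum follows a fixed power law, then a constant factor in dimension (depending on $\varepsilon$) gives error $(1+\varepsilon)e_r$ with no additive term.

At the cost of a constant factor in the error, a similar statement holds in every unitarily invariant norm, including the spectral norm.

**Theorem 2.** *Let $\hat M$ be an AR completion and $N$ any completion of $M$. Let $r\ge1$ and $t\ge0$ be integers and $k=(t+3)r$. For every unitarily invariant norm $\nu$,*
$$\nu(\hat M-[\hat M]_k)\le 8\,\nu(N-[N]_r)+(t+1)2^{1-t}\,\nu(M).$$

The proofs are in the Appendix. Theorem 1 comes from three lemmas, which also explain why it holds. The first says that minimizing the nuclear norm makes zero a median of the spectrum as seen from each node. Let $P_+$ and $P_-$ project onto the positive and negative eigenspaces of $\hat M$.

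**Lemma 1.** *A completion $\hat M$ is an AR completion if and only if some symmetric $X$ with zero diagonal satisfies $\|X\|\le1$ and $\langle X,\hat M\rangle=\|\hat M\|_*$. Such an $X$ satisfies $X\hat M=\hat MX=|\hat M|$ for every AR completion. Moreover, every AR completion has $(P_\pm)_{jj}\le\frac12$ for all $j$, and $\nu(\hat M)\le2\nu(M)$ for every unitarily invariant norm $\nu$.*

Let $c_\lambda(x)=\max(-\lambda,\min(\lambda,x))$, applied to a symmetric matrix through its eigenvalues. The second lemma says that clipping removes most of the effect of a low rank change, however large the change is.

**Lemma 2.** *If $N,N'$ are symmetric, $\operatorname{rank}(N-N')\le r$ and $\lambda>0$, then*
$$\|c_\lambda(N)-c_\lambda(N')\|_F\le4\lambda\sqrt{r\,\ell(\sigma_r(N)/\lambda)}.$$
*Consequently every completion $N$ of $M$ satisfies*
$$\|\operatorname{off}c_\lambda(N)\|_F\le e_r+4\lambda\sqrt{r\,\ell(\sigma_r(N)/\lambda)}.\tag{1}$$

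The third says that a clipped AR completion keeps at least half of its squared norm off the diagonal, where (1) controls it.

**Lemma 3.** *Let $\hat M$ be an AR completion, $\sigma=\sigma_k(\hat M)>0$ and $K=c_\sigma(\hat M)$. Then*
$$\operatorname{err}([\hat M]_k)\le\|\operatorname{off}K\|_F,\qquad k\sigma^2\le\|K\|_F^2\le2\|\operatorname{off}K\|_F^2 .$$

## 4 Worst Case Examples

One might hope that a network with an exact $r$ dimensional embedding has an AR completion of rank $O(r)$. This is false. A wrong self-edge at one scale can force a wrong self-edge at the next smaller scale, and the process can continue for as many scales as we like.

**Theorem 3.** *For every even $r\ge2$ and every $k\ge1$, there is a network with signed weights that has a completion of rank at most $r$, and for which every AR completion satisfies*
$$\operatorname{err}([\hat M]_k)\ge\tfrac19\,121^{-4k/r}\,\|M\|_F .$$

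Thus, for $r\ge 2$ and small $\eta$, the worst case number of AR dimensions needed to fit an exactly $r$ dimensional network to relative accuracy $\eta$ is $\Theta(r\log(1/\eta))$.

The dot product, or $A$-only, decomposition solves the same program with the added constraint that the completion be positive semi-definite. It has no comparable guarantee.

**Proposition 4.** *Let $k\ge1$, $u=(4k,1,\dots,1)\in\mathbb R^{2k+1}$ and $M=\operatorname{off}(uu^\top)$. The positive semi-definite completion $N$ of minimum nuclear norm is unique, and*
$$\operatorname{err}([N]_k)\ge\|M\|_F/\sqrt{72k}.$$

This network has one hub and no heterophily. Repel vectors therefore help norm minimization find a short embedding even when the shortest embedding does not use them.

## 5 Computation

### 5.1 Weight Decay

We replace the exact fit by a penalty. For symmetric $B$ let
$$f_\lambda(B)=\tfrac12\operatorname{err}(B)^2+\lambda\|B\|_*,\qquad \ell_\lambda=\ell(2\|M\|/\lambda).$$
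As $\lambda\to0$, every limit point of minimizers is an AR completion.

**Theorem 5.** *Let $B$ minimize $f_\lambda$ and let $r\ge1$.*

*(a) We have $\operatorname{err}(B)\le e_r+4\lambda\sqrt{r\ell_\lambda}$.*

*(b) Suppose some completion equals $L+E$, with $L$ symmetric of rank at most $r$ and $\|E\|\le\lambda/3$. Then*
$$\operatorname{rank}B\le Cr\ell_\lambda,\qquad\|\operatorname{off}(B-L)\|_F^2\le C\lambda^2r\ell_\lambda .$$

*(c) For every even $r$ and every integer $m\ge1$, there are a network with a completion of rank at most $r$ and a $\lambda$ with $\ell_\lambda\le Cm$ for which $\operatorname{err}(B)\ge\frac12\lambda\sqrt{rm}$.*

Part (b) gives the usual estimation rate $r\lambda^2$, up to a logarithm, for an arbitrary signal $L$. Part (c) shows that the logarithm in the error bounds cannot be removed.

### 5.2 Gradient Descent on the Embeddings

For large networks one stores only $A,R\in\mathbb R^{n\times w}$ and minimizes
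$$F_\lambda(A,R)=\tfrac12\operatorname{err}(AA^\top-RR^\top)^2+\lambda(\|A\|_F^2+\|R\|_F^2).$$
A *second order critical point* has zero gradient and positive semi-definite Hessian.

Let $\lambda_t=2^{-t}\|M\|$. A *staged descent* starts at $A_0=R_0=0$. For $t=1,\dots,T$ it moves to any second order critical point $(A_t,R_t)$ of $F_{\lambda_t}$ with
$$F_{\lambda_t}(A_t,R_t)\le F_{\lambda_t}(A_{t-1},R_{t-1})+\lambda_t^2 .$$
Since $F_\lambda$ is a coercive polynomial, gradient descent with a small enough step, started from a small random perturbation of the previous point, converges almost surely to such a point (Absil et al., 2005; Lee et al., 2016).

**Theorem 6.** *Let $r,T\ge1$. Suppose some completion of $M$ has at most $r$ eigenvalues of absolute value above $\lambda_T/3$. If $w\ge CrT$, then in every staged descent $A_tA_t^\top-R_tR_t^\top$ is a global minimizer of $f_{\lambda_t}$ for all $t\le T$.*

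So width $O(r\log(\|M\|/\lambda))$ suffices to reach decay $\lambda$. Without the stages, even width of order $\|M\|/\lambda$ can leave bad local minima.

**Proposition 7.** *For every $w\ge2$ there is a network with signed weights, with $\|M\|=w$ and a completion of rank two, that has the following property. For every $0<\lambda<1/5$, the function $F_\lambda$ at width $w$ has a local minimum whose value is at least $4w/5$ times the global minimum.*

### 5.3 Counting Steps

Theorem 6 does not bound the running time. We obtain a step count for Soft-Impute (Mazumder et al., 2010), which here only updates a diagonal.

1. Start with $N=M$.
2. For $t=1,\dots,T$, repeat $4T$ times: subtract the diagonal of $c_{\lambda_t}(N)$ from $N$.
3. Output $B=N-c_{\lambda_T}(N)$.

A step needs only the eigenpairs of $N$ whose eigenvalues exceed the current threshold in absolute value. Off the diagonal, $N$ is as sparse as the network.

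**Theorem 8.** *For every network and all $r,T\ge1$, the output after these $4T^2$ steps satisfies*
$$\operatorname{err}(B)\le e_r+C\lambda_T\sqrt{rT}.$$
*The rank of $B$, and the number of eigenpairs needed in each step, are at most $C(e_r^2/\lambda_T^2+rT)$.*

The output need not minimize $f_{\lambda_T}$, but it obeys an error bound of the same form as Theorem 5(a).

## 6 Conclusion

When the diagonal is the only unknown part of a matrix, the nuclear norm is a reliable proxy for dimension on every input. It loses a logarithmic factor, and in the worst case it loses no less. With staged weight decay, a logarithmic factor also suffices for local search above the noise level.

Several questions remain. Our lower bounds for the AR decomposition use signed weights of very different sizes, so unweighted graphs may behave better. We have not determined the right dependence on $\varepsilon$ in Theorem 1, and we have not analyzed stochastic gradients. The Appendix gives a weaker bound for general sparse patterns of missing edges, and we do not know whether it is sharp.

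## 7 Appendix

### 7.1 Other Missing Entries

Sometimes more than the diagonal is unknown. Suppose first that the nodes are partitioned into groups of any sizes and that all edges within groups are missing. Let $\operatorname{off}$ erase the diagonal blocks, assume $M=\operatorname{off}M$, and let a completion add any symmetric block diagonal matrix.

**Proposition 9.** *Theorems 1 and 2 hold in this setting with the same constants.*

*Proof.* We follow the proofs in Section 7.2. The problem is invariant under orthogonal changes of basis within groups. The matrix $X$ of Lemma 1 now has zero diagonal blocks, so $(P_\pm)_{jj}\le\frac12$ in every such basis. Inequality (1) holds because clipping preserves block diagonal matrices.

For the norm bound in Lemma 1, use a basis that diagonalizes the diagonal blocks of $\hat M$. For Theorem 2, use one that diagonalizes $\hat M-N$. For Lemma 3, use one that diagonalizes the diagonal blocks of $K$. In that basis, erasing the blocks of $K$ is the same as erasing its diagonal, while erasing the blocks of $\hat M-[\hat M]_k$ removes at least as much as erasing its diagonal. ∎

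For an arbitrary sparse pattern, and exact low rank, the spectrum still decays faster than every polynomial.

**Theorem 10.** *Let $\Omega$ be a symmetric set of positions with at most $d$ in each row, where $d\ge2$. Let $L$ be symmetric of rank at most $r$, where $r\ge1$. Let $\hat M$ minimize the nuclear norm among symmetric matrices that agree with $L$ outside $\Omega$. Then for every integer $t\ge0$,*
$$\sigma_{r(6d)^t+1}(\hat M)\le(6d)^{-t(t-1)/2}\,\sigma_{r+1}(\hat M).$$

*Proof.* As in Lemma 1, there is an $X$ that vanishes on $\Omega$, with $\|X\|\le1$ and $X\hat M=|\hat M|$. The matrix $\Delta=\hat M-L$ is supported on $\Omega$, so $X\Delta$ has zero diagonal. If $\delta_j$ is the norm of column $j$ of $\Delta$, then Cauchy–Schwarz in each row gives
$$\|\Delta x\|^2\le d\sum_j\delta_j^2x_j^2.\tag{2}$$

Fix $k\ge r$ and put $\sigma=\sigma_{k+1}(\hat M)$. Then $\Delta$ is within $\sigma$, in spectral norm, of a matrix of rank at most $2k$. Suppose $h$ columns have $\delta_j>\sqrt2\sigma$. Each has at least half of its squared norm in the range of that matrix. After normalization these columns form a matrix of norm at most $\sqrt d$, by (2). Hence $h/2\le2kd$.

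Let $\mathcal T$ index the other columns. On $\mathbb R^{\mathcal T}$, the matrix $\Delta$ has norm at most $\sqrt{2d}\,\sigma$. Let $V$ project onto $\mathbb R^{\mathcal T}\cap\ker L$, and let $Q$ project onto its orthogonal complement in $\mathbb R^{\mathcal T}$. Then $\operatorname{rank}Q\le r$, and the range of $V$ has codimension at most $h+r\le5kd$. Therefore
$$\sum_{i>5kd}\sigma_i(\hat M)\le\operatorname{tr}(|\hat M|V)=\operatorname{tr}(X\Delta V)=-\operatorname{tr}(X\Delta Q)\le r\sqrt{2d}\,\sigma .$$
The left side is at least $kd\,\sigma_{6kd+1}(\hat M)$, so $\sigma_{6kd+1}(\hat M)\le(r/k)\,\sigma_{k+1}(\hat M)$. Apply this with $k=r(6d)^i$ for $i=0,\dots,t-1$. ∎

### 7.2 Proofs of Main Text Results

We use the following standard facts (Watson, 1992; Bhatia, 1997).

- Let $N$ be symmetric, with kernel projection $P_0$. The symmetric subgradients of the nuclear norm at $N$ are the $X$ with $\|X\|\le1$ and $\langle X,N\rangle=\|N\|_*$. Equivalently, $X=\operatorname{sign}(N)+W$ with $W=P_0WP_0$ and $\|W\|\le1$. The directional derivative along a symmetric $Y$ is $\langle\operatorname{sign}(N),Y\rangle+\|P_0YP_0\|_*$.
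- *Weyl:* $\sigma_{i+j-1}(Y+Z)\le\sigma_i(Y)+\sigma_j(Z)$.
- *Mirsky:* $\sum_i|\sigma_i(Y)-\sigma_i(Z)|^p\le\sum_i\sigma_i(Y-Z)^p$ for $p=1,2$.
- *Pinching:* keeping only diagonal blocks does not increase a unitarily invariant norm.
- *Fan dominance:* write $\|Y\|_{(m)}=\sum_{i\le m}\sigma_i(Y)$. If $\|Y\|_{(m)}\le\|Z\|_{(m)}$ for all $m$, then $\nu(Y)\le\nu(Z)$ for every unitarily invariant norm $\nu$.

If $N$ and $N'$ have orthonormal eigenpairs $(x_a,u_a)$ and $(y_b,v_b)$, then computing entries in these two bases gives
$$\|f(N)-f(N')\|_F^2=\sum_{a,b}|f(x_a)-f(y_b)|^2\langle u_a,v_b\rangle^2 .\tag{3}$$
In particular, $c_\lambda$ is 1-Lipschitz in the Frobenius norm.

**Proof of Lemma 1.** A completion is optimal exactly when some subgradient is orthogonal to all diagonal matrices. This is the first claim. Since $X$ has zero diagonal, $\langle X,N\rangle$ is the same for all completions $N$. So $X$ is a subgradient at every minimizer, which gives $X\hat M=\hat MX=|\hat M|$.

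The form of a subgradient gives $X\succeq2P_+-I$ and $-X\succeq2P_--I$. Taking diagonal entries yields $(P_\pm)_{jj}\le\frac12$. Finally,
$$|\hat M_{jj}|\le|\hat M|_{jj}=(X\hat M)_{jj}=(XM)_{jj}.$$
By pinching, the diagonal of $\hat M$ has norm at most $\nu(XM)\le\nu(M)$. ∎

**Proof of Lemma 2.** Rescale so that $\lambda=1$. For $s>0$ let $\zeta_s(x)=(x-is)/(x+is)$ and
$$\chi_s(x,y)=\tfrac14|\zeta_s(x)-\zeta_s(y)|^2=\frac{s^2(x-y)^2}{(x^2+s^2)(y^2+s^2)} .$$
The matrices $\zeta_s(N)$ and $\zeta_s(N')$ are unitary. By the resolvent identity their difference has rank at most $r$, so its squared Frobenius norm is at most $4r$. By (3),
$$\sum_{a,b}\chi_s(x_a,y_b)\langle u_a,v_b\rangle^2\le r.\tag{4}$$

We claim that for an integer $m\ge1$, if $\min(|x|,|y|)\le3^{m-1/2}$, then
$$(c_1(x)-c_1(y))^2\le16\sum_{j=0}^{m-1}\chi_{3^j}(x,y).\tag{5}$$
By symmetry assume $|x|\le y$. There are four cases.

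- If $y\le1$, then $\chi_1\ge(x-y)^2/4$.
- If $|x|\le1<y$, then $y-x\ge(1-x)(1+y)/2$, so $\chi_1\ge(1-x)^2/8$.
- If $x>1$, the left side of (5) is zero.
- If $x<-1$, the left side is 4. Choose $s=3^j$ with $0\le j<m$ and $s^2/3\le x^2\le3s^2$. Then $(y-x)^2\ge y^2+3x^2\ge y^2+s^2$, so $\chi_s\ge s^2/(x^2+s^2)\ge1/4$.

Take $m=\lceil\frac12+\log_3\max(1,\sigma_r(N))\rceil$, and apply (3) with $f=c_1$. The $r$ eigenvalues of $N$ of largest absolute value contribute at most $4r$. By (4) and (5), the others contribute at most $16rm$. The total is at most $16r\,\ell(\sigma_r(N))$.

For (1), take any symmetric $L$ of rank at most $r$. Write $N=L+E+\Delta$, with $E=\operatorname{off}(M-L)$ and $\Delta$ diagonal. Since $c_\lambda(\Delta)$ is diagonal,
$$\|\operatorname{off}c_\lambda(N)\|_F\le\|c_\lambda(N)-c_\lambda(E+\Delta)\|_F+\|c_\lambda(E+\Delta)-c_\lambda(\Delta)\|_F .$$
We have just bounded the first term. The second is at most $\|E\|_F=\operatorname{err}(L)$. Take the infimum over $L$. ∎

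**Proof of Lemma 3.** Let $W=\hat M-[\hat M]_k$, and let $(v_a)$ be the eigenbasis used for the truncation. Fix a node $j$ and draw an index $a$ with probability $v_a(j)^2$. Let $y$ and $z$ be the eigenvalues of $K-W$ and $W$ on $v_a$. Then
$$y\in\{0,\pm\sigma\},\qquad|z|\le\sigma,\qquad yz=0.$$
By Lemma 1, each of the events $y+z>0$ and $y+z<0$ has probability at most $\frac12$.

Row $j$ of $\operatorname{off}K$ has squared norm $\operatorname{Var}(y+z)$, and row $j$ of $\operatorname{off}W$ has squared norm $\operatorname{Var}(z)$. Their difference is
$$\mathbb Ey^2-\mathbb Ey\cdot\mathbb E(y+2z).$$
By symmetry suppose $\mathbb Ey\ge0$. We have $\mathbb E(y+2z)\le2\sigma\,\mathbb P(y+z>0)\le\sigma$, while $\mathbb Ey^2\ge\sigma\,\mathbb Ey$. So the difference is nonnegative. Summing over $j$ gives the first claim, because $\operatorname{err}([\hat M]_k)=\|\operatorname{off}W\|_F$.

Cauchy–Schwarz, applied separately to the positive and negative parts of $y+z$, gives $(\mathbb E(y+z))^2\le\frac12\mathbb E(y+z)^2$. Summing over $j$ gives $\sum_jK_{jj}^2\le\frac12\|K\|_F^2$. Finally, $K$ has at least $k$ eigenvalues equal to $\pm\sigma$. ∎

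**Proof of Theorem 1.** Write $\sigma_i=\sigma_i(\hat M)$. If $\sigma_k=0$ the error is zero, so assume $\sigma_k>0$. Let $\xi=\|\operatorname{off}c_{\sigma_k}(\hat M)\|_F$. By Lemma 3 and (1),
$$\operatorname{err}([\hat M]_k)\le\xi\le e_r+4\sigma_k\sqrt{r\,\ell(\sigma_r/\sigma_k)},\qquad\sigma_k\le\xi\sqrt{2/k}.\tag{6}$$
Hence $\xi\le e_r+\rho\xi$, which proves (a).

For (b), put $\tau=\sigma_k/\sigma_r\le1$. If $\tau\ge\eta^2/128$, then $\ell(1/\tau)\le7+2\ln(1/\eta)$. So $\rho\le\varepsilon/2$ for a suitable $C$, and (a) applies. Otherwise, use $\tau^2\ell(1/\tau)\le2\tau$ and $\sqrt r\,\sigma_r\le\|\hat M\|_F\le2\|M\|_F$. The term added to $e_r$ in (6) is then at most $8\sqrt{2\tau}\,\|M\|_F\le\eta\|M\|_F$. ∎

**Proof of Theorem 2.** Put $L=[N]_r$, $E=N-L$ and $\Delta=\hat M-N$. Order the nodes by decreasing $|\Delta_{jj}|$, and let
$$\Psi_s(m)=\sum_{j=s+1}^{s+m}\sigma_j(\Delta).$$
We first show that for all $s\ge0$ and $m\ge1$,
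$$\Psi_{s+r}(m)\le\Psi_s(r)+3\|E\|_{(m)}.\tag{7}$$
This is trivial if $s+r\ge n$. Otherwise we may reduce $m$ so that $s+r+m\le n$.

Let $\mathcal T=\{s+1,\dots,s+r+m\}$, and let $\Gamma$ be $\Delta$ with the entries outside $\mathcal T$ erased. Let $V$ project onto an $m$ dimensional subspace of $\mathbb R^{\mathcal T}\cap\ker L$. Let $Q$ project onto its $r$ dimensional orthogonal complement in $\mathbb R^{\mathcal T}$, and put $\bar V=I-V$.

The completion $B=\hat M-\Gamma$ satisfies $BV=EV$, so
$$\|B\|_*\le\|\bar VB\bar V\|_*+2\|E\|_{(m)} .$$
Since $\bar V\Gamma\bar V=Q\Gamma Q$, pinching gives
$$\|\hat M\|_*\ge\|\bar VB\bar V\|_*-\|Q\Gamma Q\|_*+\|V\Gamma V\|_*-\|E\|_{(m)} .$$
As $\|\hat M\|_*\le\|B\|_*$, we obtain $\|V\Gamma V\|_*-\|Q\Gamma Q\|_*\le3\|E\|_{(m)}$.

Choose a symmetric $S$ with $S^2=Q$ and $\langle S,\Gamma\rangle=\|Q\Gamma Q\|_*$. The directional derivative formula and Mirsky's inequality give
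$$\|V\Gamma V\|_*-\|Q\Gamma Q\|_*=\lim_{\tau\to\infty}\big(\|\tau S-\Gamma\|_*-\tau r\big)\ge\Psi_{s+r}(m)-\Psi_s(r).$$
This proves (7).

Adding $\Psi_{s+r}(m)$ to both sides of (7) gives $2\Psi_{s+r}(m)\le\Psi_s(m+r)+3\|E\|_{(m)}$. Iterating,
$$\Psi_{(t+1)r}(m)\le2^{-t}\Psi_r(m+tr)+3\sum_{i=0}^{t-1}2^{-i-1}\|E\|_{(m+ir)} .$$
Both $\Psi_r(m)/m$ and $\|E\|_{(m)}/m$ are nonincreasing in $m$. So for $m\ge r$ the right side is at most
$$(t+1)2^{-t}\Psi_r(m)+6\|E\|_{(m)}.\tag{8}$$
For $m<r$ we have $\Psi_{(t+2)r}(m)\le\frac mr\Psi_{(t+1)r}(r)$. By the same monotonicity, (8) therefore bounds $\Psi_{(t+2)r}(m)$ for every $m$.

Since $\Delta+L=\hat M-E$, Weyl's inequality and Lemma 1 give $\Psi_r(m)\le2\|M\|_{(m)}+\|E\|_{(m)}$. The sum of $L$ and the first $(t+2)r$ entries of $\Delta$ has rank at most $k$. Hence, using $(t+1)2^{-t}\le1$,
$$\|\hat M-[\hat M]_k\|_{(m)}\le\|E\|_{(m)}+\Psi_{(t+2)r}(m)\le8\|E\|_{(m)}+(t+1)2^{1-t}\|M\|_{(m)} .$$
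Apply Fan dominance to the diagonal matrix with entries $8\sigma_i(E)+(t+1)2^{1-t}\sigma_i(M)$, and then the triangle inequality. ∎

**Proof of Theorem 3.** We build a complex symmetric matrix and then pass to its real form.

*Step 1: a family of matrices.* Fix $m\ge1$. Let $s_j=121^{1-j}$ and $S=\operatorname{diag}(s_1,\dots,s_m)$. For $\phi\in[0,\pi]^m$ define
$$\psi_j=\sum_{l<j}(\pi-\phi_l),\qquad u_j=\sqrt{2s_j\cos(\phi_j/2)}\;e^{i(\phi_j/4-\psi_j/2)},\qquad Z=uu^\top-S .$$
Put $\gamma_j=e^{i\psi_j}$ and $z_j=s_je^{i\phi_j}$. Then
$$\gamma_ju_j^2-s_j=z_j,\qquad\gamma_j-\gamma_j^2u_j^2/z_j=\gamma_{j+1}.$$
By induction, $j-1$ steps of Gaussian elimination leave the trailing block of $\gamma_juu^\top-S$, whose pivot is $z_j$. Thus $Z=UDU^\top$, where $D=\operatorname{diag}(z_j)$ and $U$ is unit lower triangular with
$$|U_{lj}|=|u_lu_j|/s_j\le2\cdot11^{j-l}\qquad(l>j).$$
Summing over subdiagonals gives $\|U-I\|\le1/5$. So all singular values of $Z$ lie in $[0.64\,s_m,\ 1.44]$.

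*Step 2: choosing the phases.* Let $Z=QH$ be the polar decomposition. The unitary $Q$ depends continuously on $\phi$, and it is symmetric because $Z$ is symmetric and invertible. Write $H=\bar UH'U^\top$ with $H'\succ0$, where the bar denotes complex conjugation. The identity $H^2=Z^*Z$ becomes
$$H'U^\top\bar UH'=\bar DU^*UD .$$
Hence $H'^2\preceq\frac94S^2$. The square root is operator monotone, so $H'\preceq\frac32S$. It follows that $Y=DH'^{-1}$ has diagonal entries $Y_{jj}=e^{i\phi_j}y_j$ with real $y_j\ge2/3$. Also $Y=U^{-1}Q\bar U$, so
$$\|Y-Q\|\le\|U^{-1}\|\,\|Q\bar U-UQ\|\le\tfrac54\cdot\tfrac25=\tfrac12 .$$
Thus $Q_{jj}$ is never zero. Its real part is positive when $\phi_j=0$ and negative when $\phi_j=\pi$.

The Poincaré–Miranda theorem says that $m$ continuous functions on an $m$-cube have a common zero if, for each $j$, the $j$th function has opposite signs on the $j$th pair of opposite faces (Kulpa, 1997). We may therefore fix $\phi$ with $\operatorname{Re}Q_{jj}=0$ for all $j$.

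*Step 3: the network.* The real form
$$\mathcal R(Z)=\begin{pmatrix}\operatorname{Re}Z&\operatorname{Im}Z\\ \operatorname{Im}Z&-\operatorname{Re}Z\end{pmatrix}$$
represents the map $x\mapsto Z\bar x$. It is symmetric and has the singular values of $Z$, each twice. Let $N_0$ and $X$ be the direct sums of $r/2$ copies of $\mathcal R(Z)$ and of $\mathcal R(Q)$. Put $M=\operatorname{off}N_0$, so that $n=rm$.

Since $\mathcal R(S)$ is diagonal and $\mathcal R(uu^\top)$ has rank at most two, $M$ has a completion of rank at most $r$. The matrix $X$ is symmetric and orthogonal, has zero diagonal, and satisfies $\langle X,N_0\rangle=\|N_0\|_*$. So $M\ne0$, and $N_0$ is an AR completion by Lemma 1.

*Step 4: all minimizers.* Let $\hat M=N_0+\Delta$ be any AR completion. By Lemma 1, $X$ commutes with $\Delta$. In each copy $X_{j,j+m}=\operatorname{Im}Q_{jj}\ne0$, so $\Delta$ has equal entries at $j$ and $j+m$. The orthogonal matrix that represents multiplication by $i$ therefore commutes with $\Delta$, and it anticommutes with $N_0$. So $N_0-\Delta$ and $N_0+\Delta$ have the same singular values. Their sum is $2N_0$, and Weyl's inequality gives $\sigma_{n/2}(\hat M)\ge0.64\,s_m$.

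Take $m=\lceil4k/r\rceil$, so that $k\le n/4$, and let $W=\hat M-[\hat M]_k$. Then
$$\sqrt n\,\|\operatorname{off}W\|_F\ge\langle X,W\rangle=\|W\|_*\ge0.16\,ns_m .$$
Since $\|M\|_F\le1.44\sqrt n$ and $s_m\ge121^{-4k/r}$, the theorem follows. ∎

**Proof of Proposition 4.** Let $m=2k$ and $s=(1,-1,\dots,-1)$. A positive semi-definite completion satisfies $\|N\|_*=\operatorname{tr}N\ge-s^\top Ms$, with equality exactly when $Ns=0$. That equation forces the diagonal $(2m^2,m+1,\dots,m+1)$.

The resulting matrix has eigenvalues $2m^2+2m$ and $0$, together with eigenvalue $m$ on the $m-1$ dimensional space of vectors that vanish at the hub and sum to zero. It is positive semi-definite, so it is the unique minimizer.

Hence $N-[N]_k=m\Pi$, where $\Pi$ projects onto a $k$ dimensional subspace of that space. The entries of $m\Pi$ sum to zero, so its off-diagonal entries sum to $-mk$. At most $m^2$ of them are nonzero, so $\operatorname{err}([N]_k)\ge k$. Finally, $\|M\|_F^2\le9m^3=72k^3$. ∎

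The next two proofs use one more lemma.

**Lemma 4.** *Let $Y$ be symmetric, with rank at most $k$ and $\|\operatorname{off}Y\|\le\mu$. Then $\|\operatorname{off}Y\|_F^2\le8k\mu^2$, and $|\langle Z,Y\rangle|\le4k\mu\|Z\|$ for every $Z$ with zero diagonal.*

*Proof.* By Weyl's inequality applied to $Y-\operatorname{off}Y$, at most $k$ diagonal entries of $Y$ exceed $\mu$ in absolute value. Erasing them gives a matrix with the same off-diagonal part, rank at most $2k$, and norm at most $2\mu$. ∎

**Proof of Theorem 5.** Let $G=\operatorname{off}(M-B)$. Optimality says that $G/\lambda$ is a subgradient of the nuclear norm at $B$. So $N=B+G$ is a completion with $c_\lambda(N)=G$, and $\operatorname{rank}B$ is the number of singular values of $N$ above $\lambda$. Since $GN=\lambda|B|+G^2$ and $G$ has zero diagonal,
$$\lambda|N_{jj}|=\lambda|B_{jj}|\le(GN)_{jj}=(GM)_{jj}\le\lambda\|M\|.$$
Thus $\|N\|\le2\|M\|$, and (a) follows from (1).

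For (b), write $N=L+E+\Delta$ with $\Delta$ diagonal. The spectral measure of $E+\Delta$ at node $j$ has second moment about $\Delta_{jj}$ equal to the squared norm of column $j$ of $E$. This is at most $\lambda^2/9$, so
$$|c_\lambda(E+\Delta)_{jj}-c_\lambda(\Delta_{jj})|\le\lambda/3 .$$
If $|\Delta_{jj}|>\lambda/2$, then $|c_\lambda(E+\Delta)_{jj}|>\lambda/6$, whereas $c_\lambda(N)_{jj}=0$. By Lemma 2 this happens for at most $36\cdot16\,r\ell_\lambda$ nodes. By Weyl's inequality,
$$N\text{ and }G\text{ each have at most }r+576\,r\ell_\lambda\text{ singular values above }5\lambda/6.\tag{9}$$
This bounds $\operatorname{rank}B$. Also $\operatorname{off}(B-L)=\operatorname{off}E-G$ has norm at most $2\lambda$, so Lemma 4 gives the second bound in (b).

For (c), take $M$, $N_0$ and $X=\operatorname{sign}(N_0)$ from Step 3 above, and set $\lambda=0.32\,s_m$. Then $\ell_\lambda\le Cm$. We have
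$$\|N_0\|_*\le\|B+G\|_*\le\|B\|_*+\lambda n,\qquad\langle G,N_0\rangle=\langle G,B+G\rangle\ge\lambda\|B\|_* .$$
So $\langle\lambda X-G,N_0\rangle\le\lambda^2n$. Expand the left side in an eigenbasis of $N_0$. Since $\|G\|\le\lambda$ and every singular value of $N_0$ is at least $2\lambda$, it is at least $2\lambda(\lambda n-\langle X,G\rangle)$. Hence $\langle X,G\rangle\ge\lambda n/2$, and $\|G\|_F\ge\lambda\sqrt n/2$ with $n=rm$. ∎

**Proof of Theorem 6.** Let $\kappa=r+576\,r(T+3)$. By (9), for every $t\le T$, each minimizer of $f_{\lambda_t}$ has rank at most $\kappa$, and its residual has at most $\kappa$ singular values above $5\lambda_t/6$.

Write $B_t=A_tA_t^\top-R_tR_t^\top$ and $G_t=\operatorname{off}(M-B_t)$. Vanishing of the gradient means
$$G_tA_t=\lambda_tA_t,\qquad G_tR_t=-\lambda_tR_t.\tag{10}$$
This also holds at $t=0$. It implies $A_t^\top R_t=0$, so $F_\lambda(A_t,R_t)=f_\lambda(B_t)$ for every $\lambda$.

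We argue by induction. The matrix $B_0=0$ is optimal because $\|M\|\le\lambda_0$. Now put $\lambda=\lambda_t$ and assume that $B_{t-1}$ minimizes $f_{2\lambda}$. Let $B^*$ minimize $f_\lambda$, with residual $G^*$. Since $2f_\lambda=f_{2\lambda}+\frac12\operatorname{err}^2$,
$$f_\lambda(B_{t-1})-f_\lambda(B^*)\le\tfrac14\big(\|G_{t-1}\|_F^2-\|G^*\|_F^2\big)=\tfrac14\langle G_{t-1}+G^*,\,B^*-B_{t-1}\rangle\le18\kappa\lambda^2 .$$
The last step is Lemma 4, with rank $2\kappa$, $\mu=3\lambda$ and $\|Z\|\le3\lambda$.

The subgradient inequality at $B^*$ and the definition of a staged descent now give
$$\tfrac12\|G_t-G^*\|_F^2\le f_\lambda(B_t)-f_\lambda(B^*)\le19\kappa\lambda^2 .$$
By Mirsky's inequality, $G_t$ has at most $\kappa+36\cdot38\,\kappa=1369\kappa$ singular values of size at least $\lambda$. Choose $C$ so that $w>1369\kappa$. Then (10) shows that $A_t$ and $R_t$ both have rank less than $w$.

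Take a unit vector $z$ with $A_tz=0$ and any unit vector $v$. Replacing $A_t$ by $A_t+\tau vz^\top$ changes $F_\lambda$ by $\tau^2(\lambda-v^\top G_tv)+O(\tau^4)$. The Hessian is positive semi-definite, so $G_t\preceq\lambda I$. The same argument with $R_t$ gives $G_t\succeq-\lambda I$. By (10), $\langle G_t,B_t\rangle=\lambda\|B_t\|_*$. Thus $G_t/\lambda$ is a subgradient at $B_t$, and $B_t$ minimizes $f_\lambda$. ∎

**Proof of Proposition 7.** Let $m=w+1$, let $J$ be the $m\times m$ matrix of ones, and let $e$ be the unit vector with $J=mee^\top$. Take $M=(J-I)\oplus(I-J)$. Its completion $J\oplus(-J)$ has rank two, and it shows that the global minimum is at most $2\lambda m$.

Put $\beta=m(1-\lambda)$. Choose $O\in\mathbb R^{m\times w}$ with $O^\top O=\beta I$ and $e^\top O=0$. Let $A$ be zero on the first block of nodes and $O$ on the second. Let $R$ be $O$ on the first block and zero on the second. The residual is $G=\lambda M$, so $GA=\lambda A$ and $GR=-\lambda R$. The value at this point is at least $2\lambda\beta w$, which exceeds $4w/5$ times $2\lambda m$.

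It remains to prove local minimality. Let $(A',R')$ be a nearby point, with row blocks $A_1,A_2$ and $R_1,R_2$. Write $B$ and $B'$ for the two fitted matrices. Expanding the square gives
$$F_\lambda(A',R')-F_\lambda(A,R)=\tfrac12\|\operatorname{off}(B'-B)\|_F^2+\operatorname{tr}A'^\top(\lambda I-G)A'+\operatorname{tr}R'^\top(\lambda I+G)R' .$$
Put
$$p=\|e^\top A_1\|^2+\|e^\top R_2\|^2,\qquad q=\|A_1\|_F^2+\|R_2\|_F^2 .$$
Since $\lambda I-G=\lambda(2I-J)\oplus\lambda J$ and $\lambda I+G=\lambda J\oplus\lambda(2I-J)$, the two traces total at least $2\lambda q-\lambda mp$.

The first term is at least $\|Y\|_F^2$, where $Y=A_1A_2^\top-R_1R_2^\top$. As $(A',R')\to(A,R)$, both $A_2$ and $R_1$ tend to $O$. Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$,
$$\|Y\|_F^2\ge\tfrac12\big(\|e^\top Y\|^2+\|Ye\|^2\big)\ge(\beta/4-o(1))\,p-o(1)\,q .$$
For $\lambda<1/5$ we have $\beta/4>\lambda m$, so the total change is nonnegative in a neighborhood. ∎

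**Proof of Theorem 8.** Each step changes $N$ by at most the current threshold in spectral norm. So $\|N\|\le(1+4T)\|M\|$ throughout. Put
$$\beta=e_r/\lambda_T+4\sqrt{r\,\ell((1+4T)2^T)} .$$
By (1), every iterate satisfies $\|\operatorname{off}c_\lambda(N)\|_F\le\lambda\beta$ for all $\lambda\ge\lambda_T$. Since $\operatorname{err}(B)=\|\operatorname{off}c_{\lambda_T}(N)\|_F$, this proves the error bound. It remains to control the diagonal of $c_\lambda(N)$.

Let $h_\lambda(x)=\int_0^xc_\lambda(y)\,dy/\lambda$, and regard $\Phi_\lambda=\operatorname{tr}h_\lambda(N)$ as a function of the diagonal of $N$. It is convex. Its gradient $g_\lambda=\operatorname{diag}c_\lambda(N)/\lambda$ is $1/\lambda$-Lipschitz, and each step is a gradient step of size $\lambda$. For such a function,
$$\Phi(x)\ge\Phi(x')+\langle g',x-x'\rangle+\tfrac\lambda2\|g-g'\|^2 ,$$
where $g$ and $g'$ are the gradients at $x$ and $x'$. Take $x'=x-\lambda g$. Adding the inequality to its copy with $x$ and $x'$ exchanged shows that $\|g'\|\le\|g\|$. The inequality itself shows that the step lowers $\Phi$ by at least $\frac\lambda2(\|g\|^2+\|g'\|^2)\ge\|g'\|\,\|x-x'\|$.

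Let $\gamma_t$ be the gradient norm at the end of stage $t$. We have $\gamma_0=0$, because $c_{\lambda_0}(M)=M$. Consider stage $t$, with $\lambda=\lambda_t$, and let $P$ be the length of its path. Then $P\ge4T\lambda\gamma_t$, and $\Phi_\lambda$ falls by at least $\gamma_tP$.

For an upper bound on the fall, note that $0\le h_\lambda-h_{2\lambda}\le c_{2\lambda}^2/(4\lambda)$. At the start of the stage,
$$\|c_{2\lambda}(N)\|_F^2\le4\lambda^2(\gamma_{t-1}^2+\beta^2).\tag{11}$$
By convexity, $\Phi_{2\lambda}$ falls by at most $\gamma_{t-1}P$ during the stage. Therefore
$$\gamma_tP\le\gamma_{t-1}P+\lambda(\gamma_{t-1}^2+\beta^2).$$
If $\gamma_t>\gamma_{t-1}$, it follows that
$$\gamma_t^2-\gamma_{t-1}^2\le2\gamma_t(\gamma_t-\gamma_{t-1})\le\frac{\gamma_{t-1}^2+\beta^2}{2T}.$$
By induction $\gamma_t^2\le t\beta^2/T\le\beta^2$.

Since $|c_\lambda|\le|c_{2\lambda}|$, (11) gives $\|g_\lambda\|^2\le8\beta^2$ at the start of each stage, and hence throughout it. So $\|c_\lambda(N)\|_F^2\le9\lambda^2\beta^2$ at every step. At most $9\beta^2\le C(e_r^2/\lambda_T^2+rT)$ eigenvalues can therefore exceed $\lambda$ in absolute value. ∎
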